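# Learning Sharp Bounds on Policy Values from a Single Network

Claude

*Autonomous unpublished manuscript*

## Abstract

When a logging policy never produces some of the network exposures that a target policy uses, the target's value is only partially identified. Smoothness along the graph gives sharp bounds in closed form. These bounds, however, are built from maxima of node-level means, which a single network does not reveal. We determine when the bounds can nevertheless be learned, and how fast. For every bounded-degree network under independent logging, we characterize the minimax error up to constant factors and an $n^{-1/2}$ term. There are exactly two obstructions: outcome noise of unknown law, and competing nodes that cannot receive their exposures simultaneously. For networks of arbitrary degree with effective size $n_{\rm eff}$, joint overlap at level $q$ and noise at most $\sigma$, we construct an estimator with error at most
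$$n_{\rm eff}^{-\frac12\min\{1,\;q/(1-q)\}}+\sigma ,$$
together with finite-sample confidence intervals. The rate does not involve the covariate dimension and is minimax up to logarithmic factors. The main tool is an exact identity, by which a family of overlapping neighborhood exposures behaves like a random number of independent ones.

## 1 Introduction

Off-policy evaluation on a network must often extrapolate. A node that the logging policy never treats is never observed under treatment, and none of its neighbors is ever observed with a fully treated neighborhood. The value of a policy that creates such exposures can then only be bounded.

For independent units, Khan et al. (2024) derive sharp bounds under Lipschitz smoothness and estimate them through nonparametric regression. Wang, Liu and Zhang (2026) carry the bounds to networks by adding $\lambda$ times the graph distance to the metric. Each unobservable mean is bounded below by the largest of several observable means, each discounted by its distance.

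The graph term changes the statistical problem. The consistency theorem of Wang et al. assumes a regression estimator that is uniformly consistent on the overlap set, and their minimax bound is stated for $\lambda=0$. For fixed $\lambda>0$, smoothness does not supply such an estimator. Distinct nodes stay a fixed distance apart, so the mean at an unrealized exposure can move by a constant without affecting the data. This leaves open the question on which the use of the bounds rests: *can the sharp identified set be learned from one network at all?*

We answer it by estimating the average of the maxima directly, without estimating any individual mean. Our contributions are:

- **A criterion for learnability.** On every bounded-degree network, the minimax error is governed by an explicit function of the metric, the two policies and the noise level (Theorem 3.2). It can stay bounded away from zero even with no noise and large exposure propensities.

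- **The minimax rate.** Under joint overlap at level $q$, and without noise, the sharp bounds can be learned at the parametric rate when $q\ge1/2$ and at rate $n_{\rm eff}^{-q/(2-2q)}$ otherwise (Theorems 4.2 and 4.3). The degree may be unbounded.

- **An exact reduction of dependent exposures to independent ones** (Theorem 3.5). The exponent above is known from population recovery with independent erasures (Polyanskiy et al., 2017). The reduction shows that it survives arbitrary overlap between neighborhoods.

## 2 Model and Notation

A known graph on $n$ nodes has shortest-path distance $d_G$. Let $\Delta_r$ be the largest number of nodes in a ball of radius $r$. A known logging policy $\pi_b$ draws treatments $\mathbf D\in\{0,1\}^n$. The exposure $T_i(\mathbf D)$ of node $i$ lies in a finite set $\mathcal T$ and depends only on treatments within distance $S$ of $i$. We treat this mapping as exact. The truncation and binning allowances of Wang et al. can be added to our intervals.

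A *site* is a pair $x=(i,t)$ of a node and an exposure state. The realized sites and the overlap sites are
$$B:=\{(i,T_i(\mathbf D)):i\le n\},\qquad \mathcal O:=\{x:\mathbb P(x\in B)>0\}.$$
We observe $\mathbf D$ and $Y_x=\mu(x)+\varepsilon_x$ for $x\in B$. If the evaluation policy puts node $i$ in state $t$ with probability $\pi_e(i,t)$, its value is
$$V=\sum_x w_x\,\mu(x),\qquad w_{(i,t)}:=\pi_e(i,t)/n .$$

*Assumption* 2.1 (Graph smoothness). The mean $\mu$ takes values in $[0,1]$ and satisfies $|\mu(x)-\mu(x')|\le\rho(x,x')$ for a known metric $\rho\le1$. For some $a\in(0,1]$, distinct sites are at distance at least $a$, and $\rho((i,t),(i',t'))\ge\min\{1,a\,d_G(i,i')\}$.

*Assumption* 2.2 (Noise). The errors $\varepsilon_x$ are independent of each other and of $\mathbf D$. They have mean zero and satisfy $|\varepsilon_x|\le\sigma\le1$. Their laws are otherwise unknown.

*Assumption* 2.3 (Independent logging). The treatments $D_i$ are independent. Their probabilities may equal $0$ or $1$.

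**Discussion of assumptions.** The bounds of Wang et al. correspond to the *statewise* metric. It equals $\min\{1,Ld_\lambda\}$ within an exposure state and $1$ across states, where $L$ is the Lipschitz constant and $d_\lambda$ is covariate distance plus $\lambda d_G$. Here $a=\min\{1,L\lambda\}$. Assumption 2.1 also permits smoothing across states. The case $\sigma=0$ is the design-based model with fixed potential outcomes (Aronow & Samii, 2017). It still allows arbitrary unit-level variation of size $a$.

**The target problem.** The smallest admissible function that agrees with $\mu$ on $\mathcal O$ is the McShane (1934) extension
$$\mu^-(x):=\max_{j\in\mathcal O}\big(\mu(j)-\rho(x,j)\big)_+ .$$
This is the closed form of Wang et al., combined with the known outcome range. The sharp identified set is $[V^-,V^+]$, where $V^-(\mu)=\sum_xw_x\mu^-(x)$ and $V^+(\mu)=1-V^-(1-\mu)$. For a given network, metric and pair of policies, we study
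$$\mathcal R:=\inf_{\widehat V}\ \sup_{\mu,\ \text{noise laws}}\ \mathbb E\,\big|\widehat V-V^-(\mu)\big| .$$
By symmetry, $V^+$ has the same minimax error.

## 3 Framework

We first find which overlap sites matter for a bound and characterize learnability. We then develop the reduction needed for large neighborhoods. All proofs are in Appendix B.

**Anchors.** Call $\mu(j)-\rho(x,j)$ the *score* of $j\in\mathcal O$ at $x$. The largest margin by which this score can exceed zero and all other scores is
$$\kappa(x,j):=\min\Big\{1-\rho(x,j),\ \min_{j'\in\mathcal O\setminus\{j\}}\big[\rho(x,j')+\rho(j',j)-\rho(x,j)\big]\Big\}.$$
Put $\mathcal A_x(h):=\{j\in\mathcal O:\kappa(x,j)>h\}$ and $\kappa(x):=\max_j\kappa(x,j)$. The members of $\mathcal A_x:=\mathcal A_x(0)$ are the *anchors* of $x$. An overlap site is its own only anchor.

**Lemma 3.1** (Reduction to anchors). *Under Assumption 2.1, for every $h\ge0$,*
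$$0\le\mu^-(x)-\max_{j\in\mathcal A_x(h)}\big(\mu(j)-\rho(x,j)\big)_+\le 3h/a ,$$
*where an empty maximum is zero.*

**When the bounds can be learned.** Under interference, two anchors may each be observable and yet never be realized together. We measure this *conflict* by
$$\chi(x):=\min\{h\ge0:\ \mathbb P(\mathcal A_x(h)\subseteq B)>0\}.$$
Thus $\chi(x)=0$ exactly when some possible assignment realizes all anchors of $x$ at once. Define
$$\Gamma_{\rm conf}:=\sum_xw_x\,\chi(x),\qquad \Gamma_{\rm noise}:=\sum_{x\notin\mathcal O}w_x\min\{\sigma,\kappa(x)\},\qquad \Gamma:=\Gamma_{\rm conf}+\Gamma_{\rm noise}.$$
None of these quantities depends on the outcomes.

**Theorem 3.2** (Learnability of the sharp bounds). *Suppose Assumptions 2.1–2.3 hold, with treatment probabilities in $\{0,1\}\cup[p,1-p]$ for some $p>0$. There are constants $c,C>0$, depending only on the maximum degree, $S$, $|\mathcal T|$, $a$ and $p$, with the following properties.*

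1. *The minimax error satisfies $c\,\Gamma\le\mathcal R\le C(\Gamma+n^{-1/2})$.*
2. *If the noise laws are instead fixed and known, then $c\,\Gamma_{\rm conf}\le\mathcal R\le C\,\Gamma_{\rm conf}+o(1)$ as $n\to\infty$.*
3. *Suppose a lower confidence limit $\widehat L$ satisfies $\mathbb P(\widehat L\le V)\ge3/4$ in every model. Then in some model $\widehat L\le V^--c\,\Gamma+Cn^{-1/2}$ with probability at least $1/2$.*

*The lower bounds and part 3 hold for arbitrary logging policies.*

Along any such sequence of networks, the sharp bounds are therefore uniformly consistently estimable if and only if $\Gamma\to0$. With fixed outcomes or known noise, conflict is the only obstruction. With unknown noise of constant size, consistency fails whenever a constant share of the evaluation mass lies outside $\mathcal O$ and has an anchor of constant margin. The same proof gives this failure for binary outcomes. Part 3 shows that the loss also affects an analyst who wants only to cover $V$.

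**Joint overlap.** The estimator behind Theorem 3.2 waits for all relevant anchors to be realized together. With $k$ independent anchors of propensity $q$, this requires a weight of $q^{-k}$. Taking the maximum over the realized anchors avoids the weight, but misses the best anchor with probability $1-q$. To do better, we need a quantitative version of the condition $\chi(x)=0$.

*Definition* 3.3 (Joint overlap). A set $\mathcal A\subseteq\mathcal O$ has *joint overlap at level* $q\in(0,1)$ if $B\cap\mathcal A$ can be coupled with finitely many independent coins $\xi_l\sim{\rm Bernoulli}(p_l)$ as follows. Each $j\in\mathcal A$ has a set of coins $C_j$, its *certificate*, with $\prod_{l\in C_j}p_l\ge q$, and $j\in B$ whenever all coins in $C_j$ equal $1$.

Certificates may overlap in any way. The condition bounds the probability of each certificate separately, so all of $\mathcal A$ may be realized with probability only $q^{|\mathcal A|}$.

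**Proposition 3.4** (Levels of joint overlap). *Suppose Assumption 2.3 holds.*

1. *If each event $\{j\in B\}$, $j\in\mathcal A$, says that $\mathbf D$ agrees with one fixed assignment $\mathbf d^*$ on some set of nodes, and has probability at least $q$, then $\mathcal A$ has level $q$.*
2. *If $\mathbb P(\mathcal A\subseteq B)>0$ and treatment probabilities lie in $\{0,1\}\cup[p,1-p]$, then $\mathcal A$ has level $p^{\Delta_S}$.*
3. *If the sites of $\mathcal A$ belong to distinct nodes, and the events $\{j\in B\}$ are increasing in $\mathbf D$ with probability at least $q_0$, then $\mathcal A$ has level $q_0/(e\Delta_{2S})$.*

Part 1 covers the fully treated neighborhoods used to evaluate a global rollout. There the level is simply the smallest anchor propensity. Part 2 covers every exposure mapping without conflict, and part 3 covers threshold exposures.

**The effective number of anchors.** Write $p_l=q^{\nu_l}$ and $\nu(C)=\sum_{l\in C}\nu_l$, so that every certificate has $\nu(C_j)\le1$. We discard coins with $p_l=1$ and give any empty certificate a fresh coin with $p_l=q$. For a list $\mathcal F=(C_1,\dots,C_r)$, define
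$$H_{\mathcal F}(u):=\sum_{I\subseteq\{1,\dots,r\}}(-1)^{|I|}\,(1-u)^{\nu(\bigcup_{j\in I}C_j)},\qquad 0\le u<1. \tag{1}$$
For $r$ disjoint certificates of weight one, $H_{\mathcal F}(u)=u^r$. The next theorem shows that every list is a mixture of such cases.

**Theorem 3.5** (Exact reduction to independent sampling). *Let $\mathcal F$ be a list of $r$ nonempty finite sets, with positive coin weights and $\nu(C_j)\le1$ for all $j$.*

1. *$H_{\mathcal F}$ is the probability generating function of a random integer $N(\mathcal F)$, which is zero if $r=0$ and positive otherwise. Algorithm 1 samples it in at most $r$ rounds.*
2. *Let $\mathcal F_\xi$ be the sublist of sets whose coins all equal $1$. Then*
$$N(\mathcal F_\xi)\ \overset{d}{=}\ {\rm Binomial}\big(N(\mathcal F),\,q\big).$$

The analyst sees only $\mathcal F_\xi$ and needs to know whether $\mathcal F$ is empty. By the theorem, she can compute a statistic with exactly the law of a count under independent sampling.

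---

**Algorithm 1** Sampling the effective count $N(\mathcal F)$

**Require:** An ordered list $\mathcal F$ and coin weights $\nu_l$.

1. Draw independent clocks $U_l\in(0,1)$ with $\mathbb P(U_l>u)=(1-u)^{\nu_l}$. The *hit time* of a set is its smallest clock. Set $N=0$.
2. While the list is nonempty:
   - Let $C_j$ be the first set with the largest hit time $u$, and let $l\in C_j$ have $U_l=u$.
   - Add $1+Z$ to $N$, where $Z$ is a fresh negative binomial variable with $\mathbb Ez^Z=\big(\frac{1-u}{1-uz}\big)^{1-\nu(C_j)}$.
   - Delete $C_j$ and every later set containing $l$. Remove the elements of $C_j$ from all remaining sets.
3. Output $N$.

---

## 4 Theoretical Analysis

We now allow arbitrary degrees. Put $\gamma:=\min\{1,q/(1-q)\}$, and define the effective sample size by
$$\frac1{n_{\rm eff}}:=\max_{i\le n}\ \sum\big\{w_x:\ x\text{ has an anchor within graph distance }S\text{ of }i\big\}.$$
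This bounds the share of the evaluation mass whose anchors can be affected by one treatment. Assumption 2.1 gives $n_{\rm eff}\ge n/\Delta_{S+1/a}$.

**Finite-sample error and inference.** The following lemma is an explicit form of the three-lines bound of Polyanskiy et al. (2017).

**Lemma 4.1** (Inverting binomial sampling). *For every $m\ge1$ there is a function $g$ with $|g|\le\gamma\, m^{(1-\gamma)/2}$ such that, for all integers $N\ge0$,*
$$\big|\mathbb E\,g({\rm Binomial}(N,q))-\mathbf 1\{N=0\}\big|\le(1-\gamma)\,m^{-\gamma/2}.$$

Take $m=n_{\rm eff}$. Separately for each $x$, draw the coins of Definition 3.3 from their conditional law given $B\cap\mathcal A_x$. In parts 1 and 2 of Proposition 3.4 they can be read directly from the treatments. Let $\mathcal F_x(s)$ list the certificates of those anchors $j$ whose coins all equal $1$ and for which $Y_j-\rho(x,j)>s$. Define
$$\widehat\mu^-(x):=\int_0^1\big[1-g\big(N(\mathcal F_x(s))\big)\big]\,ds,\qquad \widehat V^-:=\sum_xw_x\,\widehat\mu^-(x), \tag{2}$$
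with $\widehat\mu^-(x):=0$ if $x$ has no anchor. The integral takes at most $|\mathcal A_x|+1$ runs of Algorithm 1. To obtain $1-\widehat V^+$, apply (2) to $1-Y$.

**Theorem 4.2** (Dimension-free upper bound). *Suppose Assumptions 2.1–2.3 hold, and $\mathcal A_x$ has joint overlap at level $q$ whenever $w_x>0$. Then*
$$\mathbb E\big|\widehat V^\pm-V^\pm\big|\le n_{\rm eff}^{-\gamma/2}+\sigma .$$
*For $\alpha\in(0,1)$, put $r_\alpha:=\sigma+n_{\rm eff}^{-\gamma/2}\sqrt{2\log(4/\alpha)}$. With probability at least $1-\alpha$,*
$$[V^-,V^+]\subseteq[\widehat V^--r_\alpha,\ \widehat V^++r_\alpha]\subseteq[V^--2r_\alpha,\ V^++2r_\alpha].$$
*Suppose instead of joint overlap that the events $\{j\in B\}$, $j\in\mathcal A_x$, are increasing and have probability at least $1/2$. Then a different estimator satisfies the same conclusions with $\gamma=1$.*

The bound has no hidden constant. It needs no regression estimator, no denseness of the overlap set, and no unique maximizing anchor.

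**Minimax lower bounds.** Neither term can be improved, even on sparse graphs.

**Theorem 4.3** (Matching lower bound). *Fix $q\in(0,1)$. For every large $m$ there is an instance with the statewise metric, $L\lambda=1/4$, joint overlap at level $q$, $n_{\rm eff}=m$, maximum degree $O(\log^4m)$ and $n=O(m\log^4m)$, for which*
$$\mathcal R\ge c_q\big(m^{-\gamma/2}(\log m)^{-9}+\sigma\big).$$
*Here $c_q>0$ depends only on $q$. The logarithmic factor can be omitted when $q\ge1/2$.*

The anchors in this instance are realized independently. Overlap between neighborhoods therefore costs nothing in the exponent: at a given level, independent anchors are already the hardest case.

## 5 Examples

We illustrate the two mechanisms with exact calculations.

**Overlap without learnability.** Take $n/3$ disjoint triangles with constant covariates, $L\lambda=1/2$ and no noise. The exposure is a node's own treatment together with its fraction of treated neighbors. In each triangle, node 0 is never treated, and nodes 1 and 2 are treated by fair coins. The evaluation policy treats node 0 alone, placing it in state $t=(1,0)$.

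Each of the two anchors is in state $t$ with probability $1/4$, but never both at once. Let their means be uniform on $\{1/2,1\}$, and either always equal or always different. Set all means in other states to zero. The two priors produce the same data law, while their expected values of $V^-$ are $1/12$ and $1/6$. Hence $\mathcal R\ge1/24$ for every $n$.

**Overlapping certificates.** Let three anchors have certificates $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, with $p_l=\sqrt q$. Then
$$H_{\mathcal F}(u)=1-3(1-u)+2(1-u)^{3/2}=\tfrac34u^2+\tfrac18u^3+\tfrac3{64}u^4+\cdots .$$
The three dependent anchors act as two independent ones with probability $3/4$. The effective count can also exceed the number of anchors.

## 6 Conclusion

Sharp bounds that are identified from the logging distribution need not be learnable from one network. On bounded-degree networks, the shortfall is determined by conflicts among anchors and by unknown noise. When both are absent, the bounds can be learned although the individual means cannot. On general networks, the level of joint overlap determines the worst-case rate.

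Some limits remain. The rate is useful only when $n_{\rm eff}$ is large, which can fail on small-world graphs with small $L\lambda$. The level $q$ can be small when exposure neighborhoods are large. Theorem 4.3 is a worst-case statement and leaves a logarithmic gap. Finally, for threshold exposures with propensity below $1/2$ we obtain a polynomial rate, but do not know whether its exponent can be made independent of the degree.

# A Related Work

**Bounds without overlap.** The closed-form bounds are due to Khan et al. (2024), and the graph-augmented metric to Wang et al. (2026). Both papers control the endpoint error through the uniform error of a regression estimator. Our results concern the regime in which that error does not vanish. Armstrong and Kolesár (2021) give optimal intervals under Lipschitz smoothness conditionally on the realized treatments. We use the randomization to account also for anchors that were not realized.

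**Estimation under interference.** Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax design and estimation of average effects. Loomba and Eckles (2026) study off-policy weights under Bernoulli logging with full support. Their targets are linear in the potential outcomes. Schröder et al. (2026) bound the effect of a misspecified exposure mapping under positivity. Our conflict argument extends the familiar reason why design-based variances cannot be estimated when joint exposure probabilities vanish (Aronow & Samii, 2017). Part 2 of Theorem 3.2 uses polynomial approximation as in Lepski et al. (1999).

**Population recovery.** Lossy population recovery was introduced by Dvir et al. (2012) and solved in polynomial time by Moitra and Saks (2013). Polyanskiy et al. (2017) found the exponent $\gamma$ and the transition at $1/2$; see also De et al. (2017) and Polyanskiy and Wu (2019). These works assume independent erasures. Lemma 4.1 and the analytic method behind Theorem 4.3 come from them. Theorem 3.5 is what extends the exponent to dependent exposures.

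**Monotone events.** Let $\phi(p)$ be the probability that a $p$-random set contains a member of a given family of nonempty sets of size at most $k$. Friedgut et al. (2015) prove that $\phi(p)/p^k$ is nonincreasing. Theorem 3.5 with $\nu_l=1/k$ gives the stronger representation $\phi(p)=\mathbb E[1-(1-p^k)^N]$, with the law of $N$ not depending on $p$. To our knowledge this representation is new. Its proof refines the Margulis–Russo pivotal formula. Part 3 of Proposition 3.4 adapts the thinning argument of Liggett et al. (1997).

# B Proofs and Auxiliary Results

## B.1 Preliminaries

We use two standard facts about independent random variables.

**Harris (1960) and Strassen (1965).** Increasing functions of $\mathbf D$ are nonnegatively correlated. Consequently, if $E$ is increasing and $0<\mathbb P(E)<1$, the laws of $\mathbf D$ given $E$ and given $E^c$ can be coupled so that the first vector dominates the second.

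**Finner (1992).** Let $F_x\ge0$ be functions of independent variables, and let $\theta_x\ge0$. Suppose that, for each variable, the $\theta_x$ of the functions depending on it sum to at most $1$. Then $\mathbb E\prod_xF_x^{\theta_x}\le\prod_x(\mathbb EF_x)^{\theta_x}$.

## B.2 Proof of Lemma 3.1

The claim is trivial if $h\ge a/2$. Otherwise, start from an overlap site $j$ with the largest score. If $j\notin\mathcal A_x(h)$ and $1-\rho(x,j)>h$, some overlap site $j'\ne j$ satisfies
$$\rho(x,j')+\rho(j',j)\le\rho(x,j)+h .$$
Moving to $j'$ lowers the score by at most $h$, by smoothness. It also lowers the distance to $x$ by at least $a/2$. After at most $2/a$ moves, we reach either a member of $\mathcal A_x(h)$ or a site with $1-\rho(x,j)\le h$. In the second case the score is at most $h$. The total loss is at most $(2/a+1)h\le3h/a$. ∎

## B.3 Proof of Theorem 3.2

Call two sites *adjacent* if $\rho<1$. Each site is adjacent to at most $K:=|\mathcal T|\Delta_{1/a}$ sites, including itself and its anchors.

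**Step 1: Upper bound with unknown noise.** For $x\in\mathcal O$, use the unbiased estimator $Y_x\mathbf 1\{x\in B\}/\mathbb P(x\in B)$. For $x\notin\mathcal O$ with $\kappa(x)<\sigma$, use $0$. Lemma 3.1 with $h=\kappa(x)$ bounds its error by $3\kappa(x)/a$. For the remaining sites, put $U_x=\mathcal A_x(\chi(x))$ and use
$$\frac{\mathbf 1\{U_x\subseteq B\}}{\mathbb P(U_x\subseteq B)}\ \max_{j\in U_x}\big(Y_j-\rho(x,j)\big)_+ . \tag{3}$$
Its bias is at most $3\chi(x)/a+\sigma$. The total bias is therefore at most $3\Gamma/a$.

Each denominator is the positive probability of an event involving at most $K\Delta_S$ treatments, so it is at least $p^{K\Delta_S}$. Each term is thus bounded, and is independent of all but a bounded number of the others. Since $w_x\le1/n$, the variance is $O(1/n)$.

**Step 2: Upper bound with known noise.** Use (3) at every site, with the maximum replaced by its Bernstein polynomial of coordinate degree $r$ on $[0,1]^{U_x}$. The approximation error is at most $K/\sqrt r$. Then replace each power $Y_j^k$ by $P_{j,k}(Y_j)$, where
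$$P_{j,k}(y):=y^k-\sum_{i<k}\tbinom ki\,\mathbb E[\varepsilon_j^{k-i}]\,P_{j,i}(y).$$
By induction $\mathbb EP_{j,k}(Y_j)=\mu(j)^k$, and independence makes products unbiased. The resulting terms are bounded by a constant $C_r$. The error is at most $3\Gamma_{\rm conf}/a+K/\sqrt r+CC_rn^{-1/2}$. Let $r\to\infty$ slowly.

**Step 3: A local family of means.** Fix $x$, a number $h>0$, and a nonempty set $U\subseteq\mathcal O$ with $\kappa(x,j)\ge h$ for $j\in U$. Then
$$\rho(x,j)+h\le\min\{1,\ \rho(x,v)+\rho(v,j)\}\qquad(j\in U,\ v\in\mathcal O\setminus\{j\}). \tag{4}$$
For $\eta\in\{0,1\}^U$, define $f_\eta:\mathcal O\to[0,1]$ by
$$f_\eta(j)=\rho(x,j)+h\eta_j\quad(j\in U),\qquad f_\eta(v)=\max_{j\in U}\big(\rho(x,j)+h-\rho(j,v)\big)_+\quad(v\notin U).$$
By (4), $f_\eta(v)\le\rho(x,v)$ outside $U$.

The function $f_\eta$ is $1$-Lipschitz. For two sites in $U$ this follows from (4), and for two sites outside $U$ it is immediate. For $j\in U$ and $v\notin U$, the definition gives $f_\eta(j)-f_\eta(v)\le\rho(j,v)$, while $f_\eta(v)\le\rho(x,v)\le f_\eta(j)+\rho(j,v)$. Moreover, $f_\eta$ vanishes beyond two adjacency steps from $x$, and
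$$f_\eta^-(x)=h\max_{j\in U}(\eta_j)_+ .$$
If $U=\{j\}$, $x\notin\mathcal O$ and $h\le a$, these statements also hold for $\eta_j=-1$. Indeed, $f_\eta(j)\ge0$ and $f_\eta(v)-f_\eta(j)\le(2h-\rho(j,v))_+\le\rho(j,v)$.

Color the sites greedily with $K^4$ colors, so that sites of one color are at least five steps apart. Local families centered in one color class have disjoint supports. Their sum equals their maximum and is therefore $1$-Lipschitz. Let $\mu$ be the McShane extension of this sum, so that $V=V^-$. At each center, $\mu^-$ depends only on that center's family.

**Step 4: The cost of conflict.** At each $x$ in a color class with $\chi(x)>0$, take $h=\chi(x)$ and $U=\{j:\kappa(x,j)\ge h\}$. By the definition of $\chi$, $\mathbb P(U\subseteq B)=0$.

Under prior 0, draw each $\eta$ independently and uniformly among vectors with an even number of ones. Under prior 1, use an odd number. Every proper subset of coordinates is uniform under both priors. The data therefore have the same law, for any fixed noise laws.

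Switch the centers from prior 0 to prior 1 one at a time, and condition on all other families. For any site $x'$ and any $s>0$, the indicator $\mathbf 1\{\mu^-(x')>s\}$ is either constant in $\eta$ or equals $\max_{j\in W}\eta_j$ for some $W\subseteq U$. Its expectation is unchanged unless $W=U$, in which case it rises by $2^{1-|U|}$. Integrating over $s$ shows that no $\mathbb E\mu^-(x')$ falls, while $\mathbb E\mu^-(x)$ rises by $2^{1-|U|}h$. For the best color class,
$$\mathbb E_1V^--\mathbb E_0V^-\ge2^{1-K}K^{-4}\,\Gamma_{\rm conf}.$$
Every estimator has the same law under both priors, so $\mathcal R$ is at least half of this difference.

**Step 5: The cost of unknown noise.** At each $x\notin\mathcal O$ in a color class, take $U=\{j\}$ with $\kappa(x,j)=\kappa(x)$. Take $h=\min\{\sigma,\kappa(x),a\}$, omitting $x$ if $h=0$.

Under prior 0, let $\eta_j=0$ and let $\varepsilon_j$ be uniform on $\{-h,h\}$. Under prior 1, let $\eta_j$ be uniform on $\{-1,1\}$ and let $\varepsilon_j=0$. All other errors are zero. The data laws again agree. They also agree if outcomes are instead Bernoulli with mean $\mu$.

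Each $\mu^-(x')$ is convex in the $\eta$'s, so Jensen's inequality shows that its expectation is no smaller under prior 1. At each center it is larger by $h/2$. Since $h\ge a\min\{\sigma,\kappa(x)\}$, the best color class gives a difference of at least $aK^{-4}\Gamma_{\rm noise}/2$. This completes parts 1 and 2.

**Step 6: Confidence limits.** Take the pair of priors with the larger gap, and write $v_i=\mathbb E_iV^-$. Changing one local family changes $V^-$ by at most $K^2/n$. By the Efron–Stein and Chebyshev inequalities, $|V^--v_i|\le Cn^{-1/2}$ with probability at least $7/8$ under prior $i$.

Hence $\widehat L\le v_0+Cn^{-1/2}$ with probability at least $5/8$ under prior 0. The same holds under prior 1, because the data laws agree. Under prior 1, this event and $V^-\ge v_1-Cn^{-1/2}$ hold together with probability at least $1/2$. Some model in the support of prior 1 therefore satisfies part 3. ∎

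## B.4 Proof of Proposition 3.4

For part 1, use the coins $\xi_l=\mathbf 1\{D_l=d^*_l\}$. For part 2, use the same coins, with $\mathbf d^*$ a possible assignment that realizes all of $\mathcal A$. Take $C_j$ to be the ball of radius $S$ around the node of $j$.

For part 3, order $\mathcal A$ and write $I_j=\mathbf 1\{j\in B\}$. Let $Z_j$ be $I_j$ times an independent Bernoulli variable with mean $r=1/\Delta_{2S}$. Condition on the earlier $Z$'s and on all treatments outside the ball of radius $S$ around $j$. The treatments in the ball then follow their product law, reweighted by
$$\prod_{j'<j:\,Z_{j'}=1}I_{j'}\ \prod_{j'<j:\,Z_{j'}=0}(1-rI_{j'}).$$
The first product is increasing. At most $\Delta_{2S}-1$ factors of the second vary, so up to a constant multiple it lies in $[1/e,1]$. Harris's inequality gives $I_j=1$ with conditional probability at least $q_0/e$.

Thus $\pi_j:=\mathbb P(Z_j=1\mid Z_{j'},\,j'<j)\ge q:=rq_0/e$. Multiply $Z_j$ by a fresh Bernoulli variable with mean $q/\pi_j$. This gives independent Bernoulli$(q)$ coins $\xi_j\le I_j$, and we take $C_j=\{j\}$. ∎

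## B.5 Proof of Theorem 3.5

**Step 1: Cover times.** Let $\tau(\mathcal F)$ be the largest hit time in the list, with $\tau=0$ for the empty list. For the induction we also allow lists containing the empty set, whose hit time is $1$. For those lists $H_{\mathcal F}\equiv0$. In all cases, inclusion–exclusion gives
$$\mathbb P(\tau(\mathcal F)<u)=H_{\mathcal F}(u),\qquad 0<u<1 .$$

**Step 2: Decomposition by the last set to be hit.** For $l\in C_j$, let $\mathcal F_{j,l}$ be the list obtained by the deletion step of Algorithm 1. It is shorter than $\mathcal F$, its sets have weight at most $1$, and it involves no coin of $C_j$.

Almost surely the clocks are distinct. The first round then selects $(j,l)$ at time $u$ exactly when
$$U_l=u,\qquad U_{l'}>u\ \text{ for all }l'\in C_j\setminus\{l\},\qquad \tau(\mathcal F_{j,l})<u .$$
Indeed, later sets containing $l$ are automatically hit by time $u$. Every other set must be hit strictly before $u$, necessarily by a coin outside $C_j$. The first two conditions have density $\nu_l(1-u)^{\nu(C_j)-1}$ and are independent of the clocks in $\mathcal F_{j,l}$. Therefore
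$$H'_{\mathcal F}(u)=\sum_j\sum_{l\in C_j}\nu_l\,(1-u)^{\nu(C_j)-1}\,H_{\mathcal F_{j,l}}(u). \tag{5}$$

**Step 3: The law of the output.** We show by induction on the length of the list that
$$\mathbb E\big[z^{N(\mathcal F)};\ \tau(\mathcal F)<v\big]=H_{\mathcal F}(vz),\qquad 0<z<1,\ \ 0<v\le1. \tag{6}$$
Both sides equal $1$ for the empty list, and $0$ for a list containing the empty set. Otherwise, Step 2 and the induction hypothesis show that the left side equals
$$\sum_j\sum_{l\in C_j}\int_0^v\nu_l(1-u)^{\nu(C_j)-1}\; z\Big(\frac{1-u}{1-uz}\Big)^{1-\nu(C_j)}H_{\mathcal F_{j,l}}(uz)\,du .$$
The powers of $1-u$ cancel. By (5), the expression equals $\int_0^vzH'_{\mathcal F}(uz)\,du$. This is $H_{\mathcal F}(vz)$, since $H_{\mathcal F}(0)=0$. Taking $v=1$ in (6) proves part 1. The hypothesis $\nu(C_j)\le1$ is what makes the negative binomial law in the algorithm exist.

**Step 4: Thinning.** The sets indexed by $I$ all belong to $\mathcal F_\xi$ with probability $q^{\nu(\bigcup_{j\in I}C_j)}$. Hence (1) gives
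$$\mathbb E\,z^{N(\mathcal F_\xi)}=\sum_I(-1)^{|I|}\big(q(1-z)\big)^{\nu(\bigcup_{j\in I}C_j)}=H_{\mathcal F}(1-q+qz).$$
This is the generating function of ${\rm Binomial}(N(\mathcal F),q)$. ∎

## B.6 Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* For $q\ge1/2$, take $g(r)=(1-1/q)^r$. For $q<1/2$, let $\omega$ be harmonic measure from $\zeta=1$ in the strip $1/2\le{\rm Re}\,\zeta\le1/(2q)$. The right boundary line has mass $\gamma$. Define
$$g(r):={\rm Re}\int_{{\rm Re}\,\zeta=1/(2q)}\Big(1-\frac1{q\zeta}\Big)^r\,m^{\gamma(\zeta-1)}\,d\omega(\zeta).$$
The integrand has modulus $m^{(1-\gamma)/2}$, which gives the bound on $g$.

Averaging the integrand over $r\sim{\rm Binomial}(N,q)$ gives $F(\zeta)=(1-1/\zeta)^Nm^{\gamma(\zeta-1)}$. This function is bounded and analytic on the closed strip, so its integral over both boundary lines is $F(1)=\mathbf 1\{N=0\}$. The left line has mass $1-\gamma$, and there $|F|=m^{-\gamma/2}$. ∎

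*Proof of Theorem 4.2.* Condition on all errors and write $m=n_{\rm eff}$.

**Step 1: Bias.** The set $W(s)=\{j\in\mathcal A_x:\mu(j)+\varepsilon_j-\rho(x,j)>s\}$ is now fixed. The list $\mathcal F_x(s)$ consists of those certificates of $W(s)$ whose coins all equal $1$. By Theorem 3.5 and Lemma 4.1, $\mathbb E\widehat\mu^-(x)$ is within $(1-\gamma)m^{-\gamma/2}$ of
$$\int_0^1\mathbf 1\{W(s)\ne\emptyset\}\,ds .$$
This integral is the largest noisy anchor score, clipped to $[0,1]$. By Lemma 3.1 with $h=0$, it is within $\sigma$ of $\mu^-(x)$.

**Step 2: Concentration.** Put $G=\gamma m^{(1-\gamma)/2}$. Each $\widehat\mu^-(x)$ lies in an interval of length $2G$. It depends only on private randomization and on the treatments within distance $S$ of the anchors of $x$. By the definition of $n_{\rm eff}$, Finner's inequality applies with $\theta_x=mw_x$. Together with Hoeffding's lemma, it gives
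$$\mathbb E\,e^{t(\widehat V^--\mathbb E\widehat V^-)}\le\prod_x\Big(\mathbb E\,e^{(t/m)(\widehat\mu^-(x)-\mathbb E\widehat\mu^-(x))}\Big)^{mw_x}\le e^{t^2G^2/(2m)} .$$
So the centered estimator is sub-Gaussian with scale $G/\sqrt m=\gamma m^{-\gamma/2}$. Adding the bias proves the expectation bound. It also shows that each endpoint errs by more than $r_\alpha$ with probability at most $\alpha/2$, since $\sqrt{2\log(4/\alpha)}\ge1$.

**Step 3: Increasing exposures with propensity at least $1/2$.** It suffices to construct, from $B\cap\mathcal A_x$ and $W\cap B$, an unbiased estimator of $\mathbf 1\{W=\emptyset\}$ with values in $[-1,1]$. It then replaces $g(N(\cdot))$ in (2), and Steps 1 and 2 apply with $\gamma=1$.

Write $\pi_j=\mathbb P(j\in B)$. If $\pi_j<1$, the Harris–Strassen coupling gives a random map $K_j$ that only deletes elements and carries the law of $B\cap\mathcal A_x$ given $j\in B$ to its law given $j\notin B$.

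Start with weight $1$ and the set $B\cap\mathcal A_x$, and scan the anchors in a fixed order. Whenever $j$ lies both in the current set and in $W$, multiply the weight by $1-1/\pi_j\in[-1,0]$ and apply $K_j$. Stop if the weight is zero. The current set is always contained in $B$, so only observed information is used. Output the final weight.

If $W$ is empty, the output is $1$. Otherwise let $j$ be the first member of $W$. If $\pi_j=1$, the output is $0$. If $\pi_j<1$, the current set after step $j$ has the same law whether or not $j\in B$. The expected output therefore contains the factor $(1-\pi_j)+\pi_j(1-1/\pi_j)=0$. ∎

## B.7 Proof of Theorem 4.3

**Step 1: The network.** Put $\delta=1/\log m$ and $k=2\lceil\log^4m\rceil$. Take $m$ disjoint stars with constant covariates. Each has a hub that is always treated, $k$ leaves that are never treated, and $k$ *sampled* leaves that are treated with probability $q$. Let $T_i=(D_i,\mathbf 1\{\text{all neighbors of }i\text{ are treated}\})$. The evaluation policy treats everyone.

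In state $(1,1)$, the overlap sites are the sampled leaves. The instance has level $q$ and $n_{\rm eff}=m$. Set $\mu=0$ in all other states. Leaves of one star are at distance $1/2$, so sampled leaves may take any means in $\{1/2,1\}$. If $N_i$ of them have mean $1$ in star $i$, then
$$V^-=\text{const}+\frac1{2m(2k+1)}\sum_{i=1}^m\big[(k+1)\mathbf 1\{N_i>0\}+N_i\big]. \tag{7}$$

**Step 2: The noise term and the parametric term.** Give all sampled leaves mean $1/2$, except one in each star. For that leaf, compare mean $1/2$ and noise $\pm\sigma/2$ with a random mean $1/2\pm\sigma/2$ and no noise. As in Step 5 of B.3, the data laws agree, and the expected values of $V^-$ differ by at least $\sigma/12$.

Next let that leaf have a uniform mean in $\{1/2,1\}$ and no noise. Each such choice moves (7) by at least $1/(4m)$. With probability tending to one, at least $(1-q)m/2$ of these independent choices are unobserved. The Bayes error is then at least $c_qm^{-1/2}$.

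It remains to prove the bound $c_qm^{-\gamma/2}(\log m)^{-9}$ for $q<1/2$, without noise.

**Step 3: Two priors.** Set
$$q'=q+\delta,\qquad\theta=1-2\delta,\qquad b=1-\theta(1-q')\in[q',\,q+3\delta].$$
For large $m$, $b<1/2$. Choose $\beta>0$ with $e^{-\beta(1-b)/b}=m^{-1/2}k^{-2}$, and write
$$f(u)=\exp\Big(-\beta\,\frac{1+u}{1-u}\Big)=\sum_{N\ge0}f_Nu^N .$$
On the open unit disc $|f|\le1$, so $|f_N|\le1$. If also $|u-(1-b)|\le b$, then ${\rm Re}\frac{1+u}{1-u}\ge\frac{1-b}b$, and hence $|f(u)|\le m^{-1/2}k^{-2}$. Define
$$P(u)=\sum_{N\le k/2}f_N\theta^Nu^N,\qquad \sum_N\psi_Nu^N=\frac\delta4(1-u)^2P(u).$$
Then $\|\psi\|_1\le1/2$ and $\sum\psi_N=\sum N\psi_N=0$. Since $b/(1-b)\le\min\{1,\gamma+12\delta\}$,
$$\psi_0=\tfrac\delta4e^{-\beta}\ge c\,m^{-\gamma/2}(\log m)^{-9}.$$

Under the priors $\Pi_\pm$, draw the $N_i$ independently from
$$\Pi_\pm(N)=|\psi_N|\pm\psi_N+\frac{1-\|\psi\|_1}{k+1},\qquad 0\le N\le k,$$
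and place the leaves of mean $1$ uniformly. By (7), the prior means of $V^-$ differ by at least $\psi_0/2$. The prior standard deviations are at most $m^{-1/2}=o(\psi_0)$. It therefore suffices to show that the two data laws have total variation distance $o(1)$.

**Step 4: Reduction to a polynomial bound.** In one star, let $s\sim{\rm Binomial}(k,q)$ count the treated sampled leaves, and let $r$ count those among them with outcome $1$. The likelihood ratio depends only on $(s,r)$. Put
$$e_s=\sum_r\Big|\sum_N\psi_N\,\mathbb P(r\mid s,N)\Big|\le\tfrac12 .$$
Dropping a random observed leaf is a Markov kernel, so $e_s$ is nondecreasing in $s$.

When $N$ is uniform, $r$ given $s$ is uniform on $\{0,\dots,s\}$. Hence $\Pi_-(r\mid s)\ge1/(2k+2)$, and the chi-square divergence for one star is at most $8(k+1)\mathbb Ee_s^2$.

Let $s'\sim{\rm Binomial}(k,q')$. Apply Hoeffding's inequality to $s$ and $s'$ at the threshold $(q+\delta/2)k$. Monotonicity of $e_s$ then gives
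$$\mathbb Ee_s^2\le(2\,\mathbb Ee_{s'})^2+e^{-\log^2m}. \tag{8}$$
Now $\mathbb Ee_{s'}$ is the sum of the absolute coefficients of
$$Q(z,z')=\sum_N\psi_Nu^Nv^{k-N},\qquad u=1-q'+q'z,\quad v=1-q'+q'z' .$$
By the Cauchy–Schwarz inequality and Parseval's identity, $\mathbb Ee_{s'}\le(k+1)\sup_{|z|=|z'|=1}|Q|$.

**Step 5: Bounding $Q$.** Let $|z|=|z'|=1$. Then $|u|\le1$ and
$$|v|^2=1-\tfrac{1-q'}{q'}|1-v|^2\le1-|1-v|^2 .$$
If $|1-v|>\delta$, then $|Q|\le|v|^{k/2-2}=O(e^{-\frac12\log^2m})$.

If $|1-v|\le\delta$, put $y=\theta u/v$. Then $|y|\le1-\delta$ and $|y-\theta u|\le\delta$, so $|y-(1-b)|\le\theta q'+\delta\le b$. Therefore
$$|Q|\le|P(u/v)|\le|f(y)|+\delta^{-1}(1-\delta)^{k/2}.$$

In both cases $|Q|\le2m^{-1/2}k^{-2}$ for large $m$. By (8), the chi-square divergence for one star is $O(1/(mk))$. The two laws of all $m$ stars thus have total variation distance $o(1)$, and $\mathcal R\ge c\,\psi_0$. Combining this with Step 2 proves the theorem. ∎
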